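# Dating change-points that are synchronized only up to unknown delays: the exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pooling $d$ series sharpens the estimate of a change-point by a factor of $d$, provided that they change together. We determine how much of this gain survives when each series reacts with its own unknown delay, the same at each of $K$ events. We work in Gaussian white noise, with independent series, known levels, and jumps of a common known size. The minimax mean squared error for a change-point is then of order $K^{-2}+d^{-2}$. Our main result gives its exact constant, and that for the lag between two series, when $K,d\to\infty$ and $d/K\to\alpha\in(0,\infty)$. The constants come from two distributional fixed-point equations, which we prove have exactly one solution. As $d\to\infty$, the synchronized rate is retained if and only if $d=O(K)$, and the synchronized constant if and only if $d=o(K)$. These risks also govern time series with independent standard Gaussian errors, if the jumps shrink and the windows widen before $K$ and $d$ grow.

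**Keywords:** Change-point, Synchronization, Time delay, Minimax lower bound, Cavity method

## 1 Introduction

Suppose that a $d$-variate series is observed over $K$ consecutive windows, each containing one event. In window $l$, component $j$ follows

$$X^{(l)}_{ij}=\mu_{lj}+s_{lj}\,\delta\, I\{i>k_{lj}\}+e^{(l)}_{ij},\qquad -m<i\le m. \tag{1.1}$$

The levels $\mu_{lj}$, the signs $s_{lj}=\pm1$ and the size $\delta$ are known. The errors are consecutive stretches of one stationary process with identity long-run covariance. Each change-point $k_{lj}$ is the date of event $l$ plus the delay of series $j$.

For small $\delta$, with time measured in units of $\delta^{-2}$ observations, (1.1) becomes

$$dY_{lj}(u)=I\{u>\tau_{lj}\}\,du+dW_{lj}(u),\qquad u\in\mathbb R,\qquad \tau_{lj}=t_l+h_j, \tag{1.2}$$

with independent two-sided Brownian motions $W_{lj}$. The dates $t\in\mathbb R^K$ and the delays $h\in\mathbb R^d$ are unknown. We study

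$$R_{\rm cp}(K,d)=\inf_{\hat\tau}\sup_{t,h}\mathbb E(\hat\tau-\tau_{11})^2,\qquad R_{\rm lag}(K,d)=\inf_{\hat\Delta}\sup_{t,h}\mathbb E\{\hat\Delta-(h_1-h_2)\}^2 .$$

The question comes from [19], which tests the synchronization hypothesis $h_1=\dots=h_d$ for one event. For fixed $d$, Proposition 2.1 of that paper dates a change to within order $\delta^{-2}$ from one series, and to within order $(d\delta^2)^{-1}$ under synchronization. After a rejection, only the first guarantee is left. Yet the rejection in its Mississippi example is attributed to the travel time between two gauges, which one expects to recur from flood to flood. Its conclusion also proposes treating several changes window by window. We therefore ask how far the pooled accuracy can be extended beyond the synchronized case.

Pooled dating of a common break is studied in [1], with sharp sparse minimax results in [15]. Other tests of the common-break assumption appear in [13, 10]. The method of [2] locates asynchronous jumps without pooling across series, and [17] gives minimax rates for a lag between two point processes. For one change-point in white noise, the optimal estimator is a posterior mean [8], whose risk is $16\zeta(3)\approx19.23$ [16]. We know of no earlier minimax result for the layout (1.2) with many events and many series.

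Our contributions, all for (1.2), are as follows. We first show that $R_{\rm cp}\asymp K^{-2}+d^{-2}$ for $K,d\ge2$. We then construct a function $v$ such that, when $K,d\to\infty$ and $d/K\to\alpha\in(0,\infty)$,

$$R_{\rm cp}\sim\frac{v(\alpha)}{K^2}+\frac{v(1/\alpha)}{d^2},\qquad R_{\rm lag}\sim\frac{2v(\alpha)}{K^2}. \tag{1.3}$$

Treating the dates as known when estimating a delay, and conversely, would suggest $v\equiv16\zeta(3)$. In fact $v(\alpha)>16\zeta(3)$ for every $\alpha$. Errors in the dates blur the jump from which a delay is learned, and errors in the delays blur the jump from which a date is learned. The function $v$ describes the balance between these effects.

The proof adapts ideas from Bayesian matrix estimation [9, 11]: the cavity method [18], decorrelation by weak side information [12], and the relation between information and estimation error [7]. The closest results concern pairwise observations of elements of a compact group. For those models, [14] derives fixed-point equations heuristically and [21] proves variational formulas. Here the group is the real line, there is no proper invariant prior, and a jump contains a continuum of frequencies. Our main new step is to prove that the fixed point is unique. We do so by applying the sliding method of [3] to dilations of the frequency axis.

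### 1.1 Organization

Section 2 identifies a minimax estimator, finds its rate, and relates (1.2) to (1.1). Section 3 gives the exact constants, and Section 4 concludes. All proofs are in the appendix, Sections 5–7.

### 1.2 Notation

We write $\|\cdot\|_q$ for the $L^q$ norm, $\overset{D}{=}$ for equality in law, and $C$ for constants that may change between lines. Put

$$\lambda(d\omega)=\frac{d\omega}{\pi\omega^2},\qquad w(\omega)=1\wedge\omega^2 .$$

Then $\int w\,d\lambda<\infty$ and $|x|=\int(1-\cos\omega x)\,\lambda(d\omega)$. For a function $g$ and $c>0$, let $g_c(\omega)=g(\omega/c)$. Covariances of complex variables conjugate their second argument.

## 2 Methodology

### 2.1 A minimax estimator

By a *variogram* on $\mathbb R^n$ we mean a function

$$\gamma(x)=\int(1-\cos\xi\cdot x)\,\mu(d\xi)$$

with a symmetric spectral measure $\mu$ and with $\gamma(x)\le C|x|$. It determines a continuous centered Gaussian field $G$ with $G(0)=0$ and $\mathbb E\{G(x)-G(y)\}^2=\gamma(x-y)$. The Dudley and Borell inequalities on dyadic balls give $G(x)=o(|x|)$ almost surely as $|x|\to\infty$.

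Call $\gamma$ *proper* if $\liminf_{|x|\to\infty}\gamma(x)/|x|>0$. In that case

$$Z(x)=e^{G(x)-\gamma(x)/2},\qquad p(x)=Z(x)\Big/\int Z$$

decay exponentially almost surely. We use $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ for averages over independent draws $x,x'$ from $p$, and $\mathbb E$ for the average over $G$. Let $\nu_\gamma$ be the law with density $\mathbb Ep$.

In (1.2), the likelihood ratio of $\tau+x$ to the true array $\tau$ is $Z(x)$ for $\gamma(x)=\sum_{l,j}|x_{lj}|$. So $p$ is the flat-prior posterior, centered at the truth.

**Proposition 2.1.** *Let $\tau$ range over a linear subspace $\Theta$ of $\mathbb R^{K\times d}$, and let $\ell$ be linear. The flat-prior posterior mean of $\ell(\tau)$ is minimax for squared loss, with constant risk $\frac12\mathbb E\langle\ell(x)^2\rangle$. The minimax risk over $\Theta_T=\{\tau\in\Theta:\max|\tau_{lj}|\le T\}$ converges to this value as $T\to\infty$.*

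By [16], $\mathbb E\langle x\rangle^2=16\zeta(3)$ when $\gamma(x)=|x|$ on $\mathbb R$. By scaling, the minimax risk for $\tau_{11}$ under synchronization is

$$R_{\rm sync}(d)=16\zeta(3)/d^2 .$$

**Proposition 2.2.** *There is an absolute constant $C$ such that, in model (1.2) with $K,d\ge2$,*

$$16\zeta(3)\max(K^{-2},d^{-2})\le R_{\rm cp}(K,d)\le C(K^{-2}+d^{-2}).$$

*Moreover, $\mathbb E\langle x_{11}^4\rangle\le C(K^{-1}+d^{-1})^4$.*

### 2.2 Dependent time series

Take $m=\lceil T/\delta^2\rceil$ in (1.1). Let $R^{\delta,T}$ be the minimax mean squared error for $k_{11}$ over additive integer arrays with $\max|k_{lj}|\le T/\delta^2$.

**Proposition 2.3.** *Fix $K,d\ge2$.*

*(a) Let the errors be a fixed centered process $e_i=H(\eta_i,\eta_{i-1},\dots)\in L^2$ with i.i.d. innovations and long-run covariance $I_d$. Assume $\sum_{i\ge0}\|e_i-e_i^*\|_2<\infty$, where $e_i^*$ uses an independent copy of $\eta_0$. Then, for every $T$,*

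$$\limsup_{\delta\to0}\delta^4R^{\delta,T}\le R_{\rm cp}(K,d).$$

*(b) For i.i.d. $N(0,I_d)$ errors,*

$$\liminf_{T\to\infty}\liminf_{\delta\to0}\delta^4R^{\delta,T}\ge R_{\rm cp}(K,d).$$

*Both statements also hold for $k_{11}-k_{12}$, with $R_{\rm lag}$ in place of $R_{\rm cp}$.*

The summability in (a) follows from the dependence condition of [19], and the errors in (b) belong to the class studied there. Note that $K$ and $d$ are fixed in this proposition.

## 3 The exact risk for many events and many series

### 3.1 The fixed-point equations

Let $\mathcal P$ be the set of laws on $\mathbb R$ with finite mean and nonnegative characteristic function. Such laws are symmetric. If $U$ has a law in $\mathcal P$ with characteristic function $q$, then

$$\gamma_U(x):=\mathbb E|x+U|-\mathbb E|U|=\mathbb E(|x|-|U|)_+=\int(1-\cos\omega x)\,q(\omega)\,\lambda(d\omega) \tag{3.1}$$

is a convex proper variogram. The choice $U=0$ describes a sharp jump, and other choices describe a blurred one. For $\alpha>0$, consider the equations

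$$U\sim\nu_{\alpha\gamma_V},\qquad V\sim\nu_{\gamma_U}. \tag{3.2}$$

Here $U$ and $V$ represent the errors of posterior draws of a date and of a delay, in units of $1/K$.

**Theorem 3.1.** *For every $\alpha\in(0,\infty)$, the system (3.2) has exactly one solution $(U_\alpha,V_\alpha)$ with laws in $\mathcal P$. It is the limit, in law and in all moments, of the iteration of (3.2) started at $U=V=0$.*

Define $v(\alpha)=\frac12\mathbb EV_\alpha^2$.

### 3.2 Main result

**Theorem 3.2.** *In model (1.2), let $K,d\to\infty$ with $d/K\to\alpha\in(0,\infty)$. Then*

$$K^2R_{\rm cp}(K,d)\to v(\alpha)+\alpha^{-2}v(1/\alpha),\qquad K^2R_{\rm lag}(K,d)\to2v(\alpha).$$

**Proposition 3.1.** *For every $\alpha\in(0,\infty)$,*

$$v(\alpha)>16\zeta(3),\qquad v(\alpha)\ge6/\alpha,\qquad \gamma_{U_\alpha}(x)\le\alpha x^2/6 .$$

*Furthermore, $v(\alpha)\to16\zeta(3)$ as $\alpha\to\infty$, and $\alpha v(\alpha)\to6$ as $\alpha\to0$.*

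**Remark 1.** A sharp jump has variogram $|x|$ and infinite Fisher information. The third inequality shows that the scalar problem defining $v(\alpha)$ has information at most $\alpha/6$. It is therefore a regular problem at every finite ratio $d/K$, although all the signals in (1.2) are discontinuous.

**Corollary 3.1.** *In model (1.2), let $d\to\infty$ and $K=K(d)\ge2$. The ratio $R_{\rm cp}(K,d)/R_{\rm sync}(d)$ stays bounded if and only if $d=O(K)$. It tends to $1$ if and only if $d=o(K)$. If $d/K\to\alpha\in(0,\infty)$, it tends to*

$$\frac{v(1/\alpha)+\alpha^2v(\alpha)}{16\zeta(3)}>1+\alpha^2 .$$

## 4 Conclusion

In model (1.2), the pooled rate does not need synchronization. Stable delays suffice, exactly when the number of events is at least of the order of the number of series. Theorem 3.2 gives the loss that remains when the two are proportional.

We have no closed form for $v$. The minimax estimator is an integral in $K+d-1$ dimensions, and we do not claim that it can be computed quickly. Unequal or unknown jumps, correlated long-run noise, and limits in which $\delta$, $K$ and $d$ vary together are not covered.

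## 5 Auxiliary results

**Lemma 5.1.** *If $\gamma$ is proper on $\mathbb R^n$, then $\nu_\gamma$ has all moments. If $\gamma$ is also a norm, then $\mathbb E\langle e^{\gamma(x)/32}\rangle\le e^{10n}$. If $n=1$, $\gamma$ is convex and $\gamma(\rho)=1$ with $\rho>0$, then $\mathbb E\langle e^{|x|/(32\rho)}\rangle\le e^{10}$.*

*Proof.* Let $B=\{\gamma\le n\}$, with volume $|B|$. Apply Jensen's inequality to $\int Z\ge\frac12\int_B\{Z(y)+Z(x+y)\}\,dy$. This gives

$$p(x)\le\frac1{|B|}\exp\Big[\frac12\log Z(x)-\frac1{2|B|}\int_B\log\frac{Z(y)Z(x+y)}{Z(x)}\,dy\Big]. \tag{5.1}$$

The exponent is Gaussian. Since $\sqrt\gamma$ is subadditive, its mean is at most $-\gamma(x)/4+n/2+\sqrt{n\gamma(x)}/2$. Its standard deviation is at most $\sqrt{\gamma(x)}/2+\sqrt n$. Hence

$$\mathbb Ep(x)\le|B|^{-1}e^{-\gamma(x)/8+\sqrt{n\gamma(x)}+n}\le|B|^{-1}e^{5n-\gamma(x)/16},$$

which proves the first claim. For a norm, use $\int e^{-\gamma/32}=32^nn!\,n^{-n}|B|$. In the last case, use $|B|=2\rho$ and $\gamma(x)\ge|x|/\rho-1$. ∎

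The next lemma lets us treat the flat prior as a proper one. Part (a) rests on the change of measure used in [4].

**Lemma 5.2.** *Let $\gamma$ be proper and $\ell$ linear.*

*(a) If $x$ is drawn from $p$, then $(p(\cdot+x),-x)\overset D=(p,x)$. So $\nu_\gamma$ is symmetric, and $(A,x-x')\overset D=(A,x)$ for every translation-invariant function $A$ of $p$. In particular,*

$$\mathbb E\langle e^{\mathrm i\ell}\rangle=\mathbb E|\langle e^{\mathrm i\ell}\rangle|^2,\qquad \mathbb E\langle\ell^2\rangle=2\,\mathbb E\operatorname{Var}\ell=2\,\mathbb E\langle\ell\rangle^2 .$$

*(b) Let $\gamma'$ be any variogram, with spectral measure $\mu'$. Let a subscript $s$ refer to $\gamma+s\gamma'$, whose field is $G$ plus an independent field. Then $\mathbb E\langle|\ell|^q\rangle_s\le2^q\,\mathbb E\langle|\ell|^q\rangle_0$ for $q\ge1$. For $f=\ell$ or $f=e^{\mathrm i\ell}$,*

$$\mathbb E\operatorname{Var}_0f-\mathbb E\operatorname{Var}_1f=\mathbb E|\langle f\rangle_1-\langle f\rangle_0|^2=\frac12\int_0^1\!\!\int\mathbb E|\operatorname{Cov}_s(f,e^{\mathrm i\xi\cdot x})|^2\,\mu'(d\xi)\,ds. \tag{5.2}$$

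*Proof.* (a) Tilting by $Z(x)$ adds $\{\gamma(x)+\gamma(y)-\gamma(y-x)\}/2$ to the mean of $G(y)$. Since $G$ has stationary increments, $p$ then has the original law of $p(\cdot-x)$. As $p(x)=Z(x)p(0)$, for $F\ge0$ we get

$$\int\mathbb E[p(x)F(p(\cdot+x),-x)]\,dx=\int\mathbb E[p(-x)F(p,-x)]\,dx .$$

This is the first claim. The others follow because $x-x'$ is a draw from $p(\cdot+x')$.

(b) Put $\Phi(x)=2^{-1/2}(\cos\xi\cdot x-1,\ \sin\xi\cdot x)\in L^2(\mu';\mathbb R^2)$, so that $\|\Phi(x)-\Phi(y)\|^2=\gamma'(x-y)$. Given $p$, draw $x^*$ from $p$ and observe $s\Phi(x^*)+\beta_s$, where $\beta$ is a cylindrical Brownian motion. Let $p_s^*$ be the ordinary posterior of $x^*$.

The density $p_s^*(\cdot+x^*)$ is proportional to $p(\cdot+x^*)$ times an independent likelihood ratio field with variogram $s\gamma'$. By (a), the pair $(p,p_s^*)$, translated by $x^*$, has the law of $(p_0,p_s)$. A draw from $p_s$ is thus distributed as the difference of two variables that each have law $\nu_\gamma$. This gives the moment bound.

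Every term in (5.2) is translation invariant, so we may compute it in this Bayesian model. There $\langle f\rangle_s$ is a square-integrable martingale, which gives the first equality.

For a finite-dimensional $\Phi$, the filtering equation [6] states that $d\langle f\rangle_s=\operatorname{Cov}_s(f,\Phi)\cdot d\tilde\beta_s$ for a standard Brownian motion $\tilde\beta$. The middle term of (5.2) is then $\int_0^1\mathbb E\|\operatorname{Cov}_s(f,\Phi)\|^2ds$. In general, project $\Phi$ on the first $k$ vectors of a basis and let $k\to\infty$. Martingale convergence applies because $f$, $\Phi$ and $f\Phi$ have all moments. The symmetry of $\mu'$ gives the stated form. ∎

**Lemma 5.3.** *If a variogram $\gamma$ on $\mathbb R^n$ is a norm, then $\mathbb E\langle\gamma(x)\rangle=4n$.*

*Proof.* Let $F(s)=\log\int e^{\sqrt sG-s\gamma/2}$. The variable $F(1)$ is integrable: Jensen's inequality bounds it below, and $C+\sup(G-\gamma/4)$ bounds it above. Also $\mathbb E\langle|G|\rangle<\infty$ by (5.1).

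Homogeneity of $\gamma$ gives

$$F(s)\overset D=F(1)-n\log s,\qquad sF'(s)\overset D=F'(1)=\tfrac12\langle G-\gamma\rangle .$$

Taking expectations in $F(2)-F(1)=\int_1^2F'$ yields $\mathbb E\langle G-\gamma\rangle=-2n$. By Lemma 5.2(a), $\log Z(x)=\log p(x)-\log p(0)$ has a symmetric law. So $\mathbb E\langle G\rangle=\frac12\mathbb E\langle\gamma\rangle$, and the claim follows. ∎

For a bounded even function $g\ge0$ on $\mathbb R$, put $\Gamma g(x)=\int(1-\cos\omega x)g(\omega)\lambda(d\omega)$. When $\Gamma g$ is proper, let $S(g)$ be the characteristic function of $\nu_{\Gamma g}$. It is nonnegative by Lemma 5.2(a). Since $\Gamma(cg_c)(x)=\Gamma g(cx)$,

$$S(cg_c)=S(g)_c . \tag{5.3}$$

**Lemma 5.4.** *(a) Let $\Gamma g$ be proper and $g\le g'$. Then*

$$0\le S(g')-S(g)\le C\,w\int(g'-g)\,w\,d\lambda,$$

*where $C$ depends only on a bound for the fourth moment of $\nu_{\Gamma g}$. If $g<g'$ on a set of positive measure, then $S(g')>S(g)$ off the origin, and $\nu_{\Gamma g'}$ has strictly smaller variance than $\nu_{\Gamma g}$.*

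*(b) Let $q$ be the characteristic function of a law in $\mathcal P$ with first absolute moment $m$. For $\varepsilon\ge0$ and $c>0$, the $L^k$ norm of a variable with law $\nu_{\Gamma(\varepsilon+cq)}$ is at most $C_k(c^{-1}+\sqrt{m/c})$.*

*(c) Let convex proper variograms $\gamma_k$ on $\mathbb R$ converge pointwise to $\gamma$. Suppose that $\gamma$ is proper, or that $\gamma(x)=cx^2$ with $c>0$, in which case we set $\nu_\gamma=N(0,2/c)$. Then $\nu_{\gamma_k}\to\nu_\gamma$ weakly and in all moments.*

*Proof.* (a) The two bounds follow from Lemma 5.2(b) and

$$|\operatorname{Cov}(e^{\mathrm i\omega x},e^{\mathrm i\xi x})|^2\le w(\omega)w(\xi)(1+\operatorname{Var}x)^2 .$$

For strictness, take $f=e^{\mathrm i\omega x}$ with $\omega\ne0$, or $f=x$. The map $\xi\mapsto\operatorname{Cov}_s(f,e^{\mathrm i\xi x})$ is real-analytic, because $p_s$ decays exponentially. In the first case it is positive at $\xi=\omega$. In the second it has nonzero derivative at $0$. Its zeros are therefore isolated, and (5.2) is positive.

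(b) We have $q\ge1/2$ on $|\omega|\le1/(2m)$, and $1-\cos u\ge u^2/3$ on $|u|\le1$. Hence $\Gamma q(x)\ge(3\pi)^{-1}\min\{x^2/(2m),|x|\}$. The variogram is convex by (3.1), so Lemma 5.1 applies with $\rho\le C(c^{-1}+\sqrt{m/c})$.

(c) Convexity gives $\gamma_k(x)\le C_M|x|$ on $[-2M,2M]$, uniformly in $k$. The fields therefore converge weakly in $C[-M,M]$, and so do the densities $p$ conditioned on $[-M,M]$. Lemma 5.1 gives uniform exponential tails, so we may let $M\to\infty$. For $\gamma=cx^2$, the limiting $p$ is normal with variance $1/c$ and an $N(0,1/c)$ mean. ∎

## 6 Proofs of Section 2

*Proof of Proposition 2.1.* The error of the posterior mean is $\langle\ell\rangle$, so Lemma 5.2(a) gives its risk.

For the lower bound, put the uniform prior on $\Theta_T$. If the truth is $T\theta$, the centered posterior is $p$ conditioned on $T(\Theta_1-\theta)$. For $\theta$ in the interior of $\Theta_1$, these sets increase to $\Theta$. By Fatou's lemma, the Bayes risks have lower limit at least $\mathbb E\langle\ell\rangle^2$. ∎

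The same limit yields, for every possibly randomized estimator $\hat\ell$,

$$(\mathbb E\langle\ell^4\rangle)^{1/4}\le2\sup_\tau\|\hat\ell-\ell(\tau)\|_4 . \tag{6.1}$$

Indeed, under each uniform prior, a posterior draw and the truth have the same joint law with $\hat\ell$. Apply the triangle inequality and then Fatou's lemma.

*Proof of Proposition 2.2.* For the lower bound, let only $t_1$, or only $h_1$, be unknown. For the other claims, (6.1) shows that it suffices to estimate $\tau_{11}$ with $L^4$ error $O(K^{-1}+d^{-1})$.

Draw an array $(\hat t_l+\hat h_j)_{l,j\ge2}$ from the flat-prior posterior based on the cells with $l,j\ge2$. Write $x_l=\hat t_l-t_l$ and $y_j=\hat h_j-h_j$. Let $\Xi$ be the average of $|x_l+y_j|$ over these cells. Lemma 5.1, with $n=K+d-3$, gives $\|\Xi\|_4\le C(K^{-1}+d^{-1})$.

Take $c=-y_j$ for the column with the smallest average. Then

$$\frac1{K-1}\sum_{l\ge2}|x_l-c|\le\Xi,\qquad\frac1{d-1}\sum_{j\ge2}|y_j+c|\le2\Xi .$$

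Let $\hat h_1$ maximize the likelihood of the unused cells $(l,1)$, $l\ge2$, with $\hat t_l$ substituted for $t_l$. Parametrize a trial value $h$ by $s=(K-1)(h-h_1+c)$. Given the first stage, the log-likelihood is a constant, plus $B(s)-|s|/2$, plus a term bounded by $(K-1)\Xi/2$. Here $B$ is a two-sided Brownian motion. Comparing the maximizer with $s=0$ gives

$$|\hat h_1-h_1+c|\le4\Xi+\frac4{K-1}\sup_s\{B(s)-|s|/4\}.$$

The supremum has an exponential tail. The cells $(1,j)$ likewise give $\hat t_1$, with an analogous bound on $|\hat t_1-t_1-c|$. The offset $c$ cancels in $\hat t_1+\hat h_1$. ∎

*Proof of Proposition 2.3.* We treat both targets together, and write $R$ for the corresponding risk in (1.2).

(a) On $\Theta_T$, the paths restricted to $[-T,T]$ are sufficient. Condition the minimax estimator on them and clip it to $[-2T,2T]$. This gives a bounded function of the restricted paths with risk at most $R$.

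The likelihood ratios $dP_\tau/dP_0$, $\tau\in\Theta_T$, are bounded in $L^2(P_0)$. For any $\eta>0$, approximation in $L^4(P_0)$ therefore gives a bounded continuous function with risk at most $R+\eta$ on $\Theta_T$.

Apply this function to the interpolated partial sums of $\delta s_{lj}(X_{ij}^{(l)}-\mu_{lj})$, started at the center of each window and indexed by $u=i\delta^2$. The summability condition implies Donsker's theorem for the errors [20]. So these processes converge jointly in law to (1.2) along any sequence with $\delta^2k\to\tau$. Compactness of $\Theta_T$ gives the claim.

(b) When $\tau=\delta^2k$, the increments of (1.2) over cells of length $\delta^2$, divided by $\delta$, reproduce the Gaussian model (1.1) up to its known levels and signs. A rescaled and clipped estimator for (1.1) is thus an estimator for (1.2).

For $\tau\in\Theta_{T-1}$, round $t$ and $h$ to $\delta^2\mathbb Z$. This changes the target by $O(\delta^2)$ and the law by $O(\delta)$ in total variation. So $\liminf_{\delta\to0}\delta^4R^{\delta,T}$ is at least the minimax risk over $\Theta_{T-1}$. Now use Proposition 2.1. ∎

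## 7 Proofs of Section 3

### 7.1 Proof of Theorem 3.1

For later use we treat, for every $\varepsilon\ge0$, the system

$$a=S(\varepsilon+\alpha b),\qquad b=S(\varepsilon+a). \tag{7.1}$$

Here $a$ and $b$ are the characteristic functions of variables $U$ and $V$ with laws in $\mathcal P$. The case $\varepsilon=0$ is (3.2).

**Existence.** Iterate (7.1) from $a=b=1$. The iterates decrease by Lemma 5.4(a). Let $M_k$ be the larger of their two first absolute moments at step $k$. Lemma 5.4(b) gives $M_{k+1}\le C_\alpha(1+\sqrt{M_k})$. So $M_k$ is bounded, uniformly in $k$ and $\varepsilon$, and by the same lemma so is every higher moment. The laws converge, and their limit solves (7.1) by Lemma 5.4(c).

**Uniqueness.** Let $(a,b)$ and $(\tilde a,\tilde b)$ be solutions. By (5.3) and Lemma 5.4(a), for $c\ge1$,

$$\tilde b_c=S\big(c(\varepsilon+\tilde a_c)\big)\ge S(\varepsilon+\tilde a_c),\qquad \tilde a_c\ge S(\varepsilon+\alpha\tilde b_c). \tag{7.2}$$

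Both inequalities are strict off the origin when $c>1$. Define

$$E_c=\{a>\tilde a_c\}\cup\{b>\tilde b_c\},\qquad J_c=\int\{(a-\tilde a_c)_++(b-\tilde b_c)_+\}\,w\,d\lambda<\infty .$$

We first show that $E_c$ cannot be small without being empty. By Lemma 5.4(a) and (7.2),

$$b\le S\big(\varepsilon+\max(a,\tilde a_c)\big)\le S(\varepsilon+\tilde a_c)+CwJ_c\le\tilde b_c+CwJ_c .$$

Likewise $a\le\tilde a_c+CwJ_c$. The constant is uniform in $c\ge1$ by Lemma 5.4(b), because dilation only reduces the first absolute moments. Integrating over $E_c$ gives

$$J_c\le2CJ_c\int_{E_c}w^2\,d\lambda .$$

The functions involved are continuous, so

$$\int_{E_c}w^2\,d\lambda<\frac1{2C}\quad\Longrightarrow\quad E_c=\emptyset. \tag{7.3}$$

The laws of $U$ and $V$ have densities, so $a,b<1$ off the origin. As $c\to\infty$, we have $\tilde a_c,\tilde b_c\to1$ pointwise. Dominated convergence and (7.3) show that $E_c$ is empty for large $c$.

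Let $c^*=\inf\{c\ge1:E_c=\emptyset\}$. By continuity, $E_{c^*}$ is empty. Suppose that $c^*>1$. Off the origin, (7.2) gives

$$b=S(\varepsilon+a)\le S(\varepsilon+\tilde a_{c^*})<\tilde b_{c^*},$$

and similarly $a<\tilde a_{c^*}$. The indicator of $E_c$ then tends to zero pointwise as $c\uparrow c^*$. By (7.3), $E_c$ is empty for some $c\in(1,c^*)$, which is a contradiction.

Hence $c^*=1$, so $a\le\tilde a$ and $b\le\tilde b$. Exchanging the two solutions proves uniqueness. ∎

We record two consequences. Write $(U^\varepsilon,V^\varepsilon)$ for the solution of (7.1). The uniform moment bounds, Lemma 5.4(c) and uniqueness give

$$U^\varepsilon\to U_\alpha,\qquad V^\varepsilon\to V_\alpha\qquad\text{in law and in all moments as }\varepsilon\to0 . \tag{7.4}$$

By (5.3), the pair $(\alpha V_\alpha,\alpha U_\alpha)$ solves (3.2) with parameter $1/\alpha$. Therefore

$$\tfrac12\mathbb EU_\alpha^2=\alpha^{-2}v(1/\alpha). \tag{7.5}$$

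### 7.2 Proof of Theorem 3.2

We add a weak direct observation of each date and delay, derive (7.1) for the enlarged model, and then remove the extra observations.

Let $N\to\infty$ with $K/N\to1$ and $d/N\to\alpha$, and measure errors in units of $1/N$. Fix $\varepsilon_0\in(0,1)$. For $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$, let the *system* $(K,d,\varepsilon)$ be given by the variogram

$$\gamma(x,y)=\frac1N\sum_{l,j}|x_l+y_j|+\varepsilon\sum_l|x_l|+\varepsilon\sum_j|y_j|,\qquad(x,y)\in\mathbb R^{K+d}.$$

Its field is a sum of independent Brownian motions, one for each term. In Steps 1–3, constants may depend on $\varepsilon_0$.

Comparison with the last two sums alone, by Lemma 5.2(b), bounds every moment of each coordinate. Lemma 5.1 and Jensen's inequality also give, for fixed $q$ and large $N$,

$$\mathbb E\Big\langle\exp\Big(\frac qN\sum_l|x_l|\Big)\Big\rangle\le C_q . \tag{7.6}$$

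Put

$$\phi_l(\omega)=\langle e^{\mathrm i\omega x_l}\rangle,\quad\psi_j(\omega)=\langle e^{\mathrm i\omega y_j}\rangle,\quad A=\frac1K\sum_l|\phi_l|^2,\quad B=\frac1d\sum_j|\psi_j|^2 .$$

**Step 1: choosing a stable system.** Let $\varphi$ be the standard normal density. For each system, define

$$\mathcal I=\int\mathbb E(A+B)\,\varphi\,d\omega\in[0,2],$$

$$\mathcal J=\iint\mathbb E\big\{|\operatorname{Cov}(e^{\mathrm i\omega x_1},e^{\mathrm i\xi x_2})|^2+|\operatorname{Cov}(e^{\mathrm i\omega y_1},e^{\mathrm i\xi y_2})|^2\big\}\,\varphi(\omega)\,d\omega\,\lambda(d\xi).$$

Adding a row or column amounts to adjoining an independent coordinate with variogram $\varepsilon|\cdot|$, and then adding a variogram. So (5.2) shows that $\mathbb EA$ and $\mathbb EB$ increase with $K$ and $d$. Applied to an increase in $\varepsilon$, (5.2) and exchangeability give

$$\int_{\varepsilon_0}^{2\varepsilon_0}\mathcal J\,d\varepsilon\le\frac4{(K\wedge d)-1}.$$

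The increments of $\mathcal I$ along $(K+r,d+r)$ sum to at most $2$. Average over $1\le r\le\sqrt N$ and over $\varepsilon$. We can then choose $r=r_N$ and $\varepsilon=\varepsilon_N$ so that, after renaming $(K+r,d+r)$ as $(K,d)$:

- $\mathcal I(K,d,\varepsilon)-\mathcal I(K-1,d-1,\varepsilon)\to0$;
- $\mathcal J\to0$ for each of $(K,d,\varepsilon)$, $(K,d-1,\varepsilon)$ and $(K-1,d,\varepsilon)$.

We undo this renaming in Step 5. Passing to a subsequence, assume that $\varepsilon_N\to\bar\varepsilon$.

Let a superscript $-$ denote the system with column $1$ and its direct observation removed. By the moment bounds, the expectations inside $\mathcal I$ and $\mathcal J$ are uniformly Lipschitz in the frequencies. The limits above therefore hold at every frequency. The first equality in (5.2) now gives

$$\mathbb E|A(\omega)-A^-(\omega)|+\mathbb E|B(\omega)-B^-(\omega)|\to0 . \tag{7.7}$$

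Expanding the square gives

$$\Big\langle\Big|\frac1K\sum_le^{\mathrm i\omega(x_l-x_l')}-A(\omega)\Big|^2\Big\rangle\le\frac2{K^2}\sum_{l,k}|\operatorname{Cov}(e^{\mathrm i\omega x_l},e^{\mathrm i\omega x_k})| ,$$

whose expectation tends to zero. Since $A$ is translation invariant, Lemma 5.2(a) yields

$$\frac1K\sum_le^{\mathrm i\omega(x_l-x_l')}-A(\omega)\to0,\qquad\frac1K\sum_le^{\mathrm i\omega x_l}-A(\omega)\to0\qquad\text{in }L^2. \tag{7.8}$$

The same holds for $y$ and $B$, and in both reduced systems.

**Step 2: the posterior of one delay.** Write $y$ for $y_1$, and let $\mathcal F^-$ be generated by the field of the reduced system. Let $\beta_0,\dots,\beta_K$ be the two-sided Brownian motions that were removed. Put

$$Z_0(y)=e^{\sqrt\varepsilon\beta_0(y)-\varepsilon|y|/2},\qquad H(x,y)=N^{-1/2}\sum_l\beta_l(x_l+y).$$

For fixed $y$, the covariance of $H(x,y)$ and $H(x',y)$ is

$$c_y(x,x')=\frac1{2N}\sum_l\big(|x_l+y|+|x_l'+y|-|x_l-x_l'|\big).$$

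The marginal density of $y$ is proportional to $Z_0(y)L(y)$, where

$$L(y)=\big\langle e^{H(x,y)-c_y(x,x)/2}\big\rangle^- .$$

Given $\mathcal F^-$, the process $\bar H(y)=\langle H(x,y)\rangle^-$ is centered Gaussian with variance $\sigma^2(y)=\langle c_y(x,x')\rangle^-$. Its increments are stationary, with variogram

$$\bar\gamma(y)=\frac1N\sum_l\big\langle(|y|-|x_l-x_l'|)_+\big\rangle^-=\frac KN\,\Gamma A^-(y).$$

Now write each absolute value in $c_y$ as an integral against $\lambda$ and use (7.8). The second moments provide a dominating function $Cw$. Thus, in $L^1$,

$$c_y(x,x')-\frac KN\int\Big\{1-A^-\cos\omega y-\tfrac12(1-A^-)\Big\}\,d\lambda\to0 .$$

The integral is $\mathcal F^-$-measurable. It follows that, in probability,

$$c_y(x,x')-\sigma^2(y)\to0,\qquad\sigma^2(y)-\sigma^2(0)-\bar\gamma(y)\to0 . \tag{7.9}$$

Let $\bar L=e^{\bar H-\sigma^2/2}$, and let $\bar c_y(x)$ be the average of $c_y(x,x')$ over $x'$. Gaussian integration and Jensen's inequality give

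$$\mathbb E[(L-\bar L)^2\mid\mathcal F^-]=\langle e^{c_y}\rangle^--2\langle e^{\bar c_y}\rangle^-+e^{\sigma^2}\le\langle e^{c_y}\rangle^--e^{\sigma^2}.$$

We have $0\le c_y\le N^{-1}\sum_l|x_l+y|$. By (7.6) and (7.9), the expectation of the right side tends to zero, and it is bounded uniformly on $|y|\le M$.

Next define

$$\tilde L(y)=\bar L(0)\,e^{\bar H(y)-\bar H(0)-\bar\gamma(y)/2}.$$

The ratio $\tilde L/\bar L$ is $\mathcal F^-$-measurable and bounded on $|y|\le M$. It tends to $1$ in probability by (7.9). Since $\mathbb E[\bar L\mid\mathcal F^-]=1$, and $Z_0$ is independent with mean $1$,

$$\mathbb E\int_{-M}^MZ_0\,|L-\tilde L|\,dy\to0 .$$

By Jensen's inequality, $\int_{-1}^1Z_0\tilde L$ is bounded away from zero in probability. Given $\mathcal F^-$, the normalization of $Z_0\tilde L$ is the density $p$ for the variogram $\varepsilon|\cdot|+\bar\gamma$. By Lemma 5.2(b), both this density and the normalization of $Z_0L$ have expected mass at most $C/M$ outside $[-M,M]$.

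Letting $M\to\infty$, we see that the expected total variation distance between the two densities tends to zero. Hence, for every $\omega$,

$$\mathbb E\big[|\psi_1(\omega)|^2\mid\mathcal F^-\big]-S\big(\varepsilon+\tfrac KNA^-\big)(\omega)\to0\qquad\text{in }L^1 . \tag{7.10}$$

**Step 3: identifying the limit.** For $g,g'\ge\varepsilon_0$, compare each with $\min(g,g')$. Lemmas 5.4(a) and 5.2(b) give

$$\sup_\omega|S(g)-S(g')|\le C\int|g-g'|\,w\,d\lambda . \tag{7.11}$$

Fix $\omega$, and write $\Psi(A)=S(\varepsilon+\frac KNA)(\omega)$. Let $D=B(\omega)-\Psi(A)$, with counterpart $D^-$ in the reduced system. Exchangeability of the columns, followed by (7.7) and (7.11), gives

$$\mathbb ED^2=\mathbb E\big[D\{|\psi_1|^2-\Psi(A)\}\big]=\mathbb E\big[D^-\{|\psi_1|^2-\Psi(A^-)\}\big]+o(1).$$

This tends to zero by (7.10). Removing a row instead shows that $A-S(\varepsilon+\frac dNB)\to0$ in $L^2$ at every $\omega$.

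The functions $A$ and $B$ are characteristic functions of random laws in $\mathcal P$ with bounded expected second moments. These random laws are therefore tight. By (7.11), every limit in distribution almost surely solves (7.1) with $\varepsilon=\bar\varepsilon$, first at rational frequencies and then everywhere.

By the uniqueness in Section 7.1, $A(\omega)\to a(\omega)$ and $B(\omega)\to b(\omega)$ in probability, where $(a,b)$ is that solution.

Put $z=x_1+y_1$ and $z'=y_1-y_2$. By (7.8) and exchangeability, the characteristic functions of $x_1$, $y_1$, $z$ and $z'$ under $\mathbb E\langle\cdot\rangle$ tend to $a$, $b$, $ab$ and $b^2$. Their moments converge as well. In particular,

$$\mathbb E\langle z^2\rangle\to\mathbb E(U^{\bar\varepsilon})^2+\mathbb E(V^{\bar\varepsilon})^2,\qquad\mathbb E\langle z'^2\rangle\to2\,\mathbb E(V^{\bar\varepsilon})^2 . \tag{7.12}$$

**Step 4: removing the direct observations.** From now on, constants do not depend on $\varepsilon_0$. Let a subscript $0$ refer to the variogram

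$$N^{-1}\sum_{l,j}|x_l+y_j|+\varepsilon|y_d| .$$

Its density $p$ factorizes in the coordinates $((x_l+y_j)_{l,j},\,y_d)$. The first factor is the rescaled posterior of model (1.2). So Proposition 2.1 gives

$$\mathbb E\langle z^2\rangle_0=2N^2R_{\rm cp},\qquad\mathbb E\langle z'^2\rangle_0=2N^2R_{\rm lag}.$$

Apply Lemma 5.3 to model (1.2) and to the enlarged system:

$$\frac{Kd}N\,\mathbb E\langle|z|\rangle_0=4(K+d-1),\qquad\frac{Kd}N\,\mathbb E\langle|z|\rangle+\varepsilon\,\mathbb E\langle K|x_1|+d|y_1|\rangle=4(K+d).$$

Let $\chi_0$ and $\chi$ be the characteristic functions of $z$ in the two models. Lemma 5.2 gives $\chi\ge\chi_0$. The moments of $U^{\bar\varepsilon}$ and $V^{\bar\varepsilon}$ are bounded uniformly in $\bar\varepsilon$, so subtraction and Step 3 give

$$\int(\chi-\chi_0)\,d\lambda=\mathbb E\langle|z|\rangle_0-\mathbb E\langle|z|\rangle\le C\varepsilon_0+o(1).$$

Set $\Delta=\mathbb E\langle z^2\rangle_0-\mathbb E\langle z^2\rangle\ge0$. The fourth moment bound in Proposition 2.2 gives

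$$\chi(\omega)-\chi_0(\omega)\ge\tfrac12\Delta\omega^2-C\omega^4 .$$

Integrating against $\lambda$ over $|\omega|\le\varepsilon_0^{1/3}$ shows that $\Delta\le C\varepsilon_0^{2/3}+o(1)$.

By Lemma 5.2, $\Delta=2\,\mathbb E(\langle z\rangle-\langle z\rangle_0)^2$, and the same identity holds for $z'$. Since $z'=(x_1+y_1)-(x_1+y_2)$,

$$0\le\mathbb E\langle z'^2\rangle_0-\mathbb E\langle z'^2\rangle\le4\Delta .$$

Combine these bounds with (7.12), (7.4) and (7.5). Along the chosen systems, $N^2R_{\rm cp}$ and $N^2R_{\rm lag}$ are asymptotically within $\eta(\varepsilon_0)$ of the limits in the theorem, where $\eta(\varepsilon_0)\to0$ as $\varepsilon_0\to0$.

**Step 5: returning to the original sizes.** Both minimax risks are nonincreasing in $K$ and $d$, since extra data may be ignored. Take $N=K$ for the original sequence, and pass to any subsequence.

Steps 1–4 apply to sizes $(K+r,d+r)$ with $1\le r\le\sqrt N$. This bounds the original risks from below. Starting instead from $(K-\lfloor\sqrt N\rfloor,d-\lfloor\sqrt N\rfloor)$ produces sizes no larger than $(K,d)$, which bounds them from above. Letting $\varepsilon_0\to0$ completes the proof. ∎

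### 7.3 Proofs of Proposition 3.1 and Corollary 3.1

*Proof of Proposition 3.1.* Let $(a,b)$ solve (7.1) with $\varepsilon=0$. Since $a<1$ off the origin, Lemma 5.4(a) gives $v(\alpha)>16\zeta(3)$.

For a Brownian motion $W$, Dufresne's identity [5] states that $\int_0^\infty e^{W(x)-x/2}dx\overset D=2/E$, where $E$ is standard exponential. For $\gamma(x)=|x|$, Plancherel's formula and Lemma 5.2(a) therefore give

$$\frac1{2\pi}\int S(1)\,d\omega=\mathbb E\int p^2=\mathbb Ep(0)=\frac12\,\mathbb E\frac{E_1E_2}{E_1+E_2}=\frac16, \tag{7.13}$$

with $E_1,E_2$ independent copies of $E$. Since $a\le S(\alpha)=S(1)_\alpha$,

$$\gamma_{U_\alpha}(x)\le\frac{x^2}{2\pi}\int a\,d\omega\le\frac{\alpha x^2}6 .$$

For the variogram $\gamma_{U_\alpha}$, tilting by $Z(u)$ shifts the posterior mean by $u$. Hence $u=\mathbb E[(Z(u)-1)\langle x\rangle]$. The Cauchy–Schwarz inequality gives $u^2\le(e^{\alpha u^2/6}-1)\,v(\alpha)$. Letting $u\to0$ yields $v(\alpha)\ge6/\alpha$.

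Now let $\alpha\to\infty$. Lemma 5.4(b) gives

$$\mathbb E|V_\alpha|\le C\big(1+\sqrt{\mathbb E|U_\alpha|}\big),\qquad\mathbb E|U_\alpha|\le C\big(\alpha^{-1}+\sqrt{\mathbb E|V_\alpha|/\alpha}\big).$$

So $\mathbb E|V_\alpha|$ stays bounded and $\mathbb E|U_\alpha|\to0$. Thus $\gamma_{U_\alpha}(x)\to|x|$. Lemma 5.4(c) gives $v(\alpha)\to16\zeta(3)$ and $b\to S(1)$.

The variable $\sqrt\alpha\,U_\alpha$ corresponds to the variogram $\alpha\,\Gamma b(x/\sqrt\alpha)$. Since $b\le S(1)$, dominated convergence and (7.13) show that this variogram tends to $x^2/6$. Lemma 5.4(c) gives $\alpha\,\mathbb EU_\alpha^2\to12$. By (7.5), $v(1/\alpha)/\alpha\to6$. ∎

*Proof of Corollary 3.1.* Proposition 2.2 gives the first claim. Theorem 3.2 and Proposition 3.1 give the displayed limit and its strict lower bound. Together, these rule out convergence to $1$ unless $d/K\to0$.

Conversely, suppose that $d/K\to0$. For each fixed $\alpha>0$, eventually

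$$R_{\rm sync}(d)\le R_{\rm cp}(K,d)\le R_{\rm cp}(\lceil d/\alpha\rceil,d).$$

The limit displayed in the corollary tends to $1$ as $\alpha\to0$, by Proposition 3.1. This proves the remaining claim. ∎
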